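# A Square-Root Law for Gradient Descent with Proximal Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Capped regularizers reduce the bias of structured sparse models, and gradient descent with proximal average (GD-PAN) is a cheap way of fitting them. However, it is only known to reach a critical point. In this paper, we ask how often the run started at zero ends at the global minimizer of its surrogate objective. For the capped overlapping group lasso with a strongly convex submodular loss and independent random caps, we show that the probability is at least $\sqrt{1-\beta}$. Here, $\beta$ is an explicit product of the cap density and a sensitivity constant. The bound holds for every dimension, number of groups and overlap pattern, and it is best possible. It follows from an exact solution of the extremal case, in which the output and the global minimizer are jointly described by a random mapping with one fair coin on each cycle. The same bound holds for multi-stage convex relaxation on the original objective.

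## Introduction

Many structured sparse models are fitted by solving

$$\min_{x\in\mathbb R^d} f(x)\equiv \ell(x)+\sum_{k=1}^K w_k r_k(x),\qquad r_k(x)=\min\{\omega_k(x),\theta_k\},\tag{1}$$

where $\ell$ is a loss, $\omega_k$ is the norm of a group of features, and $\theta_k$ is a cap beyond which the group is not penalized further. When the groups overlap, the proximal step of the whole regularizer has no closed form. Building on Yu (2013), Zhong and Kwok (2014) proposed GD-PAN, which averages the proximal steps of the $r_k$'s and thereby descends on a surrogate of $f$.

The nonconvex proximal average has since been studied further (Yu et al. 2015; Chen, Wang, and Planiden 2020), but the guarantees for the iteration concern critical points. Stronger conclusions for concave penalties come from statistical models. Under restricted curvature conditions, all stationary points are close to the truth (Loh and Wainwright 2015). With sparsity or signal-strength conditions, a local solution can be identified with the global or oracle one (Zhang and Zhang 2012; Fan, Xue, and Zou 2014). These results do not say which solution is found when the group norms lie among the caps and several local minima compete.

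Zhong and Kwok started their group lasso runs at zero. They reported that GD-PAN is occasionally trapped, and that larger stepsizes can help. This raises a natural question: *with what probability does the run from zero reach the global minimum?*

In this paper, we answer the question in the manner of smoothed analysis (Spielman and Teng 2004). The loss and the groups are fixed, and the caps are random. We first find the exact joint law of the output and the global minimizer when the groups interact linearly and the caps are uniform. We then show that this case is extremal, which gives the sharp bound $\sqrt{1-\beta}$. No argument based on uniqueness of the fixed point can give this bound, since on the worst instances uniqueness has probability only $1-\beta$. Finally, for many Euclidean groups, we compute the probability that an observed output is globally optimal.

## Problem Formulation

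We consider (1) with $w_k>0$, $\sum_k w_k=1$ and $\omega_k(x)=\lambda_k\|x_{g_k}\|_p$. Here $\lambda_k>0$, $p\in\{1,2\}$, and the groups $g_k\subseteq\{1,\dots,d\}$ are arbitrary. Let $L$ be a common Euclidean Lipschitz constant of the $\omega_k$'s. Vector inequalities are coordinatewise, and $[K]=\{1,\dots,K\}$. We use the following assumptions.

**(A1)** $\ell$ is $\mu$-strongly convex with $L_\ell$-Lipschitz gradient, and the stepsize satisfies $0<\eta<1/L_\ell$.

**(A2)** $\nabla\ell(0)\le 0$, and $\ell$ is submodular on $\mathbb R^d_+$, i.e., $\partial_i\ell$ is nonincreasing there in $x_j$ for $j\ne i$.

**(A3)** The caps $\theta_k>0$ are independent, and $\theta_k$ has a density bounded by $\rho_k$.

Write $M^\eta_h(u)=\min_x \frac1{2\eta}\|x-u\|^2+h(x)$, and let $P_h^\eta(u)$ be the minimizer. GD-PAN iterates

$$x^{(t+1)}=\sum_k w_kP^\eta_{r_k}\big(u(x^{(t)})\big),\qquad u(x)\equiv x-\eta\nabla\ell(x),\tag{2}$$

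where a tie in $P^\eta_{r_k}(u)$ is resolved in favor of $u$. Its surrogate objective is $\hat f=\ell+\hat r$, with

$$\hat r(x)=\min\Big\{\sum_k w_k\Big[r_k(x_k)+\frac{\|x_k-x\|^2}{2\eta}\Big]:\ \sum_k w_kx_k=x\Big\}.$$

By Propositions 1 and 2 of Zhong and Kwok (2014),

$$M^\eta_{\hat r}=\sum_k w_kM^\eta_{r_k},\qquad P^\eta_{\hat r}=\sum_k w_kP^\eta_{r_k},\qquad 0\le f-\hat f\le \frac{\eta L^2}2,\tag{3}$$

where the second identity is between sets of minimizers. We say that GD-PAN **succeeds** if (2), started at zero, converges to the global minimizer of $\hat f$. Its limit is then within $\eta L^2/2$ of optimal for $f$.

### Example Losses and Caps

The $\omega_k$'s ignore signs, so it suffices that (A2) holds after flipping some coordinates.

- **Separable losses.** Every separable loss satisfying (A1) qualifies. This includes least squares with an orthogonal design and arbitrary responses. In particular, it includes the composite proximal problem itself.
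- **Graph-smoothed losses.** The loss $\frac12\|x-y\|^2+\sum_{i,j}c_{ij}(x_i-x_j)^2$ qualifies when $y\ge0$ and $c_{ij}\ge0$.
- **Caps.** We have $\mathbb E\,r_k(x)=\int_0^{\omega_k(x)}\mathbb P(\theta_k>t)\,dt$. Caps uniform on $[0,\tau]$ thus average to the minimax concave penalty, and caps with $\mathbb P(\theta_k>t)=(1+t/\tau)^{-1}$ average to the log-sum penalty. Each realization of $r_k$ still has a concave kink.

## Reaching the Global Minimum

In this section, we reduce the problem to the set of capped groups and then determine its distribution. All proofs are in the Appendix.

Let $m_k=M^\eta_{\omega_k}$ and $\psi=(\ell^*-\frac\eta2\|\cdot\|^2)^*$, where $*$ denotes the convex conjugate. For $s\in[0,1]^K$, define

$$F_s(u)=\psi(u)+\sum_k w_k\big[(1-s_k)m_k(u)+s_k\theta_k\big].$$

Let $\mathcal E(s)$ be its minimum and $u^s$ its minimizer. Let $x^s$ solve $u(x^s)=u^s$, and put $\phi_k(s)=m_k(u^s)$. Note that $u^s$, $x^s$ and $\phi_k$ do not depend on the caps. We identify a *pattern* $S\subseteq[K]$ with its indicator vector $1_S$, and call it *stable* if $S=\{k:\theta_k<\phi_k(S)\}$.

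**Proposition 1** *Each $\phi_k$ is continuous and nondecreasing, and*

$$\partial\mathcal E/\partial s_k=w_k\big(\theta_k-\phi_k(s)\big).\tag{4}$$

*Moreover, with $\Gamma_{kj}=\gamma\equiv L^2(1/\mu-\eta)$ for all $k,j$,*

$$\phi_k(s')-\phi_k(s)\le\sum_j\Gamma_{kj}w_j(s'_j-s_j)\qquad\text{whenever } s\le s'.\tag{5}$$

**Proposition 2** *Almost surely, $S\mapsto x^S$ is a bijection from the stable patterns to the fixed points of (2). There is a least stable pattern $S_-$ and a greatest one $S_+$. The pattern $S_*$ minimizing $\mathcal E$ is unique and stable, and $x^{S_*}$ is the unique minimizer of $\hat f$. GD-PAN converges to $x^{S_-}$ from zero, and to $x^{S_+}$ from $\arg\min\ell$.*

Thus, GD-PAN succeeds exactly when $S_-=S_*$. To describe this event, fix any symmetric nonnegative matrix $\Gamma$ satisfying (5), and put

$$B_{kj}=\rho_k\Gamma_{kj}w_j .$$

**Definition 1 (Arrow graph)** *Suppose that the rows of $B$ sum to at most one. Independently, each $k$ sends an arrow to $j$ with probability $B_{kj}$. With the remaining probability it sends none, and is a root. Each connected component contains either one root or one cycle, where loops count as cycles. Let $C$ be the number of cycles and $Y$ the union of their components. Toss a fair coin for each cycle, and let $H\subseteq Y$ be the union of the components that show heads.*

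Call an instance *linear* if (5) is an equality and each $\theta_k$ has density exactly $\rho_k$ on $[\phi_k(\emptyset),\phi_k([K])]$. Examples are given in the next section. The $k$th row sum of $B$ is then the probability of this interval. We split the remaining probability: $k$ is a *marked* root with probability $\mathbb P(\theta_k<\phi_k(\emptyset))$, and an *unmarked* root with probability $\mathbb P(\theta_k>\phi_k([K]))$. Let $X$ be the union of the components with marked roots.

**Theorem 1** *For a linear instance, $(S_-,S_*,S_+)$ has the same law as $(X,\ X\cup H,\ X\cup Y)$. In particular,*

$$\mathbb P(\text{success})=\mathbb E\,2^{-C},\qquad \mathbb P(\text{the fixed point is unique})=\mathbb P(C=0).$$

In other words, the run from zero leaves every cyclic component uncapped, while the global minimizer caps each with probability one half. The next proposition relates the two probabilities.

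**Proposition 3** *We have $\mathbb P(C=0)=\det(I-B)$ and $\mathbb E\,2^{-C}\ge\sqrt{\det(I-B)}$. If $B$ has order at most $K$ and entries at most $\beta/K$, where $\beta<1$, then*

$$\mathbb E\,2^{-C}\le\sqrt{\det(I-B)}+\frac{\beta^2}{K(1-\beta)^3}.$$

Next, we show that linear instances are the worst ones. This holds for the whole set of groups on which GD-PAN errs.

**Theorem 2** *Assume (A1)–(A3), and that the rows of $B$ sum to at most one. The caps and $H$ can be coupled so that $S_*\setminus S_-\subseteq H$ almost surely. Hence,*

$$\mathbb P(\text{success})\ge\mathbb E\,2^{-C}\ge\sqrt{\det(I-B)}.$$

Taking the constant matrix from Proposition 1 gives our main result.

**Theorem 3 (Square-root law)** *Assume (A1)–(A3) with all $\rho_k=\rho$, and let*

$$\beta=\rho L^2(1/\mu-\eta).$$

1. *If $\beta<1$, then $\mathbb P(\text{success})\ge\sqrt{1-\beta}$. If also $w_k=1/K$, then $\mathbb E|S_*\setminus S_-|\le\frac{\beta}{2(1-\beta)^2}$.*
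2. *For given $\rho,L,\mu$ and $\eta$, the infimum of $\mathbb P(\text{success})$ over all instances equals $\sqrt{\max\{1-\beta,0\}}$.*
3. *Both statements hold with $\eta=0$ for multi-stage convex relaxation (Zhang 2010) started at zero, where success means reaching the global minimizer of $f$ itself.*

Multi-stage convex relaxation is the iteration $x^{(t+1)}=\arg\min_x\ell(x)+\sum_{k:\,\omega_k(x^{(t)})<\theta_k}w_k\omega_k(x)$.

Euclidean group norms do not in general give linear instances. With many groups, however, the determinant formula is still asymptotically exact, and it can be evaluated at the output. Recall that the hazard rate of $\theta_k$ at $t$ is its density divided by $\mathbb P(\theta_k>t)$.

**Theorem 4** *Assume (A1)–(A3). Let $\ell$ be quadratic, $w_k=1/K$ and $\omega_k(x)=L\|x_{g_k}\|_2$. Suppose that the hazard rates $h_k$ are $c$-Lipschitz on $[0,\infty)$, with $0<h_k\le h$ and $h\gamma<1$. Fix $S$ with $\mathbb P(S_-=S)>0$. Suppose that no norm $\|u^S_{g_k}\|$ equals $\eta L$, and that for every $t>0$ at most $c(1+Kt)$ of them lie within $t$ of $\eta L$. For $j,k\notin S$, put*

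$$a_k=\nabla m_k(u^S),\qquad J=\nabla^2F_S(u^S),\qquad B^S_{kj}=\frac{h_k(\phi_k(S))}{K}\,a_k^TJ^{-1}a_j .$$

*Then,*

$$\mathbb P(\text{success}\mid S_-=S)=\sqrt{\det(I-B^S)}+O\Big(\frac{\log^2K}{K}\Big),$$

*where the constant depends only on $c,h,L,\mu$ and $\eta$.*

### Discussion

The order structure in Proposition 2 is of the kind studied by Topkis (1978). Since $\mathcal E$ is submodular, $S_*$ could be found by submodular minimization, at the price of one convex problem per evaluation. Our results quantify how often the plain iteration already finds it.

For linear instances, $S_-$ is the final set of a linear threshold cascade. The fact that it has the law of $X$ is the live-edge theorem of Kempe, Kleinberg, and Tardos (2003), and we borrow their arrows. The new part of Theorem 1 is that the same arrows also describe the global minimizer. In physical terms, $S_*$ is the ground state of a ferromagnetic random-field Ising model. Ground states and metastable states of that model have been compared on particular graphs (Alava et al. 2005; Rosinberg, Tarjus, and Pérez-Reche 2008). We know of no earlier exact joint law on an arbitrary weighted graph.

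The closest square-root formula is one-dimensional. For a random walk $\sigma_i$ with standard exponential steps and $0\le t\le1$, Vysotsky (2008, proof of Lemma 2) uses his identity

$$\mathbb P\Big(\sum_{i\le n}(\sigma_i-it)\ge0\ \text{ for all } n\Big)=\sqrt{1-t}\,e^{-t/2}.$$

It corresponds to a large-$K$ limit in which all interactions are equal, and the exponential factor comes from a different diagonal term. His argument also factors a two-sided event into two one-sided events, as our Lemma 2 does. The volume $v(M)$ in that lemma can alternatively be derived from the formula of Postnikov (2009) for Minkowski sums of simplices. The proof of Proposition 3 uses a standard ratio recursion (Scott and Sokal 2005) and the expansion of powers of determinants (Vere-Jones 1988).

## Examples

In this section, we evaluate the formulas on two families. All numbers come from the formulas, and no simulation is involved.

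### Overlapping $\ell_1$ Groups

Let $\ell(x)=\frac12\|x-y\|^2$ and $\omega_k(x)=\lambda\|x_{g_k}\|_1$, with all $y_i\ge\lambda$. Then $\psi(u)=\|u-y\|^2/(2(1-\eta))$, and

$$u^s_i=y_i-(1-\eta)\lambda\sum_{k:\,i\in g_k}w_k(1-s_k)\ \ge\ \eta\lambda .$$

Each $m_k$ is affine on this region. Hence, (5) is an equality with

$$\Gamma_{kj}=(1-\eta)\lambda^2|g_k\cap g_j|,$$

and caps that are uniform on wide enough intervals give a linear instance.

With such caps held fixed, raising $\eta$ amounts to deleting arrows at random, which can only destroy cycles. The success probability is therefore nondecreasing in the stepsize. The price is that the bound on $f-\hat f$ in (3) grows.

If the groups form a chain, as in the experiments of Zhong and Kwok, the only cycles are loops and adjacent pairs. With $B_{kk}=a$ and $B_{k,k\pm1}=b$, recursion (9) below shows that the success probability is $z_K$, where

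$$z_n=(1-a/2)z_{n-1}-(b^2/2)z_{n-2},\qquad z_0=1,\quad z_1=1-a/2 .$$

The randomness can also be placed in the data. If each group $k$ has a private feature $i$, the patterns depend on $\theta_k$ and $y_i$ only through $\theta_k-\lambda y_i$. Independent noise on these features, keeping $y_i\ge\lambda$, then plays the role of (A3) with a single deterministic cap.

### Groups with a Common Feature

Let $d=1$, $w_k=1/K$, $\omega_k(x)=L|x|$ and $\ell(x)=\frac\mu2(x-y)^2$, with $y\ge L/\mu$. Adding private features with zero response makes the groups distinct and changes nothing below. Writing $\bar s$ for the mean of $s$, we have

$$u^s=y-(1/\mu-\eta)L(1-\bar s)\ge\eta L,\qquad \phi_k(s)=\phi_k(\emptyset)+\gamma\bar s .$$

Let $\theta_k-\phi_k(\emptyset)$ be uniform on $[0,1/\rho]$. For $\beta\le1$, the instance is linear and $B_{kj}=\beta/K$.

Table 1 gives the limits as $K\to\infty$. Its last row is for the better of the runs from zero and from $\arg\min\ell$. By Theorem 1, this is globally optimal with probability $2\,\mathbb E2^{-C}-\mathbb P(C=0)$.

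*Table 1: Limiting probabilities for groups with a common feature.*

| $\beta$ | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|
| the fixed point is unique | 0.500 | 0.250 | 0.100 | 0.010 |
| the run from zero is optimal | 0.707 | 0.500 | 0.316 | 0.100 |
| one of the two runs is optimal | 0.914 | 0.750 | 0.532 | 0.190 |

At $\beta=1$, the fixed point is almost surely not unique, and the arrows form a uniform random mapping. Mappings weighted by $2^{-C}$ have exponential generating function $(1-\mathcal T(z))^{-1/2}$, where $\mathcal T=ze^{\mathcal T}$ and $1-\mathcal T(z)\sim\sqrt{2(1-ez)}$ near $1/e$ (Flajolet and Odlyzko 1990). Their singularity analysis gives

$$\mathbb P(\text{success})\sim\frac{2^{1/4}\sqrt\pi}{\Gamma(1/4)}\,K^{-1/4}\approx0.58\,K^{-1/4},$$

where $\Gamma(\cdot)$ is Euler's function. By Theorem 2, no instance with $K$ equal weights and $\beta=1$ is worse. The exponent agrees with the one found by Sinai (1992) for integrated random walks.

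## Conclusion

In this paper, we determined the worst-case probability that GD-PAN, started at zero, reaches the global minimum of a randomly capped overlapping group lasso. It is $\sqrt{1-\beta}$ for $\beta<1$ and zero otherwise, and the extremal instances can be solved exactly. The proofs depend on the order structure supplied by (A2) and by the group norms. They do not cover general correlated designs or the capped fused lasso, and we do not know whether the square-root law holds there.

## Appendix: Proofs

### Proof of Proposition 1

By (A1), $\ell^*-\frac\eta2\|\cdot\|^2$ is strongly convex with $(1/\mu-\eta)$-Lipschitz gradient. So $\psi$ is differentiable and $(1/\mu-\eta)^{-1}$-strongly convex. Conjugating $\ell^*=\psi^*+\frac\eta2\|\cdot\|^2$ gives

$$\ell=M^\eta_\psi,\qquad\nabla\psi(u(x))=\nabla\ell(x).\tag{6}$$

The map $u(\cdot)$ is a bijection, since $\eta\nabla\ell$ is a contraction.

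Each $m_k$ is convex and $L$-Lipschitz, so $F_s-F_{s'}$ is Lipschitz with constant $L\sum_jw_j|s_j-s_j'|$. Strong convexity gives

$$\|u^s-u^{s'}\|\le(1/\mu-\eta)L\sum_jw_j|s_j-s'_j|.\tag{7}$$

This proves continuity and (5). As $F_s$ is affine in $s$, Danskin's theorem gives (4).

Let $p_k=P^\eta_{\omega_k}=\mathrm{Id}-\eta\nabla m_k$, which is groupwise or coordinatewise soft thresholding. On $\mathbb R^d_+$, it preserves order and satisfies $0\le p_k(u)\le u$. In particular, $m_k$ is nondecreasing there. By (A1) and (A2), $u(\cdot)$ preserves order on $\mathbb R_+^d$ and maps it into itself. Hence,

$$T_s(x)\equiv\sum_kw_k\big[s_k\,u(x)+(1-s_k)\,p_k(u(x))\big]$$

maps $\mathbb R^d_+$ into itself and is nondecreasing there in both $x$ and $s$. It is a contraction with factor $1-\eta\mu$. By (6), its fixed-point equation is $\nabla F_s(u(x))=0$. Thus, $x^s=\lim_nT_s^n(0)$ is nonnegative and nondecreasing in $s$. It follows that $\phi_k$ is nondecreasing. ∎

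### Threshold Systems

A *threshold system* consists of positive weights, continuous nondecreasing functions $\phi_k$ on $[0,1]^K$, independent caps with densities, and a function $\mathcal E$ satisfying (4). Almost surely, $\theta_k\ne\phi_k(S)$ for all $k$ and $S$, and the values $\mathcal E(S)$ are distinct. We work on this event throughout. Define two events:

- $\mathcal L_S$: for every $S'\subsetneq S$, some $k\in S\setminus S'$ has $\theta_k<\phi_k(S')$.
- $\mathcal U_T$: for every $T'\supsetneq T$, some $k\in T'\setminus T$ has $\theta_k>\phi_k(T')$.

The first depends only on the caps in $S$, and the second only on the caps outside $T$.

**Lemma 1** *In a threshold system, $S_-$ and $S_+$ exist and $S_*$ is stable. For $S\subseteq T$,*

$$\{S_-=S\}=\mathcal L_S\cap\{\theta_k>\phi_k(S)\ \ \forall k\notin S\},$$

$$\{S_-=S,\ S_+=T\}=\mathcal L_S\cap\mathcal U_T\cap\{\phi_k(S)<\theta_k<\phi_k(T)\ \ \forall k\in T\setminus S\}.$$

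*Proof.* The map $\Phi(S)=\{k:\theta_k<\phi_k(S)\}$ is monotone. Its iterates increase from $\emptyset$ to $S_-$, and decrease from $[K]$ to $S_+$. For $k\notin S$, (4) gives

$$w_k\big(\theta_k-\phi_k(S\cup\{k\})\big)\le\mathcal E(S\cup\{k\})-\mathcal E(S)\le w_k\big(\theta_k-\phi_k(S)\big).$$

Comparing $S_*$ with its neighbors shows that it is stable.

Suppose that $S_-=S$ and $S'\subsetneq S$. The first iterate not contained in $S'$ supplies the index required by $\mathcal L_S$. Conversely, the inequalities outside $S$ give $\Phi(S)\subseteq S$, so $S_-\subseteq S$. Applying $\mathcal L_S$ to $S'=S_-$ excludes strict inclusion. This proves the first identity.

Symmetrically, $\{S_+=T\}=\mathcal U_T\cap\{\theta_k<\phi_k(T)\ \forall k\in T\}$. Taking $S'=S\setminus\{k\}$ shows that $\mathcal L_S$ implies $\theta_k<\phi_k(S)$ on $S$. Likewise, $\mathcal U_T$ implies $\theta_k>\phi_k(T)$ outside $T$. Intersecting the two descriptions gives the second identity. ∎

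### Proof of Proposition 2

Exchanging two minima gives $M^\eta_{r_k}=\min\{m_k,\theta_k\}$. So one step of (2) is $x\mapsto T_{S(x)}(x)$, where $S(x)=\{k:\theta_k\le m_k(u(x))\}$. A point is fixed exactly when $x=x^{S(x)}$, which gives the bijection. The claims on patterns follow from Lemma 1.

By (6), minimizing $\hat f$ is the same as minimizing $\psi(u)+\frac1{2\eta}\|x-u\|^2+\hat r(x)$ jointly. By (3), minimizing first over $x$ leaves

$$\psi(u)+\sum_kw_k\min\{m_k(u),\theta_k\}=\min_SF_S(u).$$

Its only minimizer is $u^{S_*}$. As $S_*$ is stable and there are no ties, $P^\eta_{\hat r}(u^{S_*})=\{x^{S_*}\}$.

The step map preserves order on $\mathbb R^d_+$. The iterates from zero therefore increase and stay below $x^{S_-}$. Their patterns increase, and are eventually equal to some $S\subseteq S_-$. From then on, the iteration is the contraction $T_S$, so it converges to $x^S$. By continuity and the absence of ties, $S$ is stable, and so $S=S_-$. The argument from $\arg\min\ell=x^{[K]}$ is the same with the order reversed. ∎

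### Proof of Theorem 1

The key step is a partition of a box. Let $W$ be symmetric and nonnegative, and write $W(A,A')=\sum_{k\in A,\,j\in A'}W_{kj}$. Define

$$e_z(A)=\sum_{k\in A}z_k-\tfrac12W(A,A),\qquad v(A)=\sum_{\pi:A\to A}2^{-\mathrm{cyc}(\pi)}\prod_{k\in A}W_{k\pi(k)} .$$

The second sum is over all maps from $A$ to itself, $\mathrm{cyc}(\pi)$ is the number of cycles, and $v(\emptyset)=1$. Since $W\ge0$, the function $e_z$ is submodular.

**Lemma 2** *Let $M\subseteq D$. The set of $z\in\prod_{k\in D}[0,W(k,D)]$ for which $M$ minimizes $e_z$ over the subsets of $D$ has volume $v(M)\,v(D\setminus M)$.*

*Proof.* Let $\Pi_M$ be the set of $z\in\mathbb R_+^M$ for which $M$ minimizes $e_z$ over the subsets of $M$. Let $\tilde v(M)$ be its volume, with $\tilde v(\emptyset)=1$. Comparing $M$ with $M\setminus\{k\}$ shows that $z_k\le W(k,M)$ on $\Pi_M$.

For $z\in\mathbb R^D$, put $z'_k=W(k,D)-z_k$. By the symmetry of $W$,

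$$e_z(D\setminus A)-e_z(D)=e_{z'}(A).$$

We claim that $z$ lies in the set of the lemma if and only if $z|_M\in\Pi_M$ and $z'|_{D\setminus M}\in\Pi_{D\setminus M}$. Necessity follows from the display. Conversely, the two conditions put $z$ in the box. They also say that $M$ is optimal among its subsets and among its supersets. By submodularity,

$$e_z(A)\ge e_z(A\cap M)+e_z(A\cup M)-e_z(M)\ge e_z(M)$$

for every $A\subseteq D$. This proves the claim, so the volume is $\tilde v(M)\tilde v(D\setminus M)$.

The minimizer is unique for almost every $z$. Summing over $M$ gives

$$\sum_{M\subseteq D}\tilde v(M)\,\tilde v(D\setminus M)=\prod_{k\in D}W(k,D)=\sum_{\pi:D\to D}\prod_{k\in D}W_{k\pi(k)}.\tag{8}$$

The function $v$ also satisfies (8). Indeed, each $\pi$ has exactly $2^{\mathrm{cyc}(\pi)}$ sets $M$ for which both $M$ and $D\setminus M$ are invariant, namely the unions of its components. For $D\neq\emptyset$, (8) determines $2\tilde v(D)$ from the values on proper subsets. By induction, $\tilde v=v$. ∎

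We now prove the theorem, for any linear threshold system. Put

$$q_k(S)=\mathbb P(\theta_k<\phi_k(S))=q_k(\emptyset)+\sum_{j\in S}B_{kj}.$$

This is also the probability that $k$ is a marked root or points into $S$. Lemma 1, applied to the subsystem on any $A\subseteq[K]$, gives

$$\sum_{S\subseteq A}\mathbb P(\mathcal L_S)\prod_{k\in A\setminus S}\big(1-q_k(S)\big)=1 .$$

Let $\mathcal L'_S$ be the event that the arrows lead from every $k\in S$, within $S$, to a marked root. The numbers $\mathbb P(\mathcal L_S')$ satisfy the same equations. To see this, split according to the set $S$ of vertices that lead to a marked root within $A$. The equations are triangular, so $\mathbb P(\mathcal L_S)=\mathbb P(\mathcal L'_S)$. Exchanging capped and uncapped shows that $\mathbb P(\mathcal U_T)$ is the probability that every vertex outside $T$ leads, outside $T$, to an unmarked root.

Fix $S\subseteq T$ and $M\subseteq D\equiv T\setminus S$. Put $W_{kj}=w_k\Gamma_{kj}w_j$ and $z_k=w_k(\theta_k-\phi_k(S))$. Integrating (4) gives $\mathcal E(S\cup A)-\mathcal E(S)=e_z(A)$ for $A\subseteq D$. The last event in Lemma 1 says that $z|_D$ lies in the box of Lemma 2, where its density is $\prod_{k\in D}\rho_k/w_k$. Since $S_-\subseteq S_*\subseteq S_+$,

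$$\mathbb P(S_-=S,\ S_*=S\cup M,\ S_+=T)=\mathbb P(\mathcal L_S)\,\mathbb P(\mathcal U_T)\,v(M)\,v(D\setminus M)\prod_{k\in D}\frac{\rho_k}{w_k}.$$

Now $\rho_kW_{kj}/w_k=B_{kj}$. So $v(M)\prod_{k\in M}\rho_k/w_k$ is the probability that every vertex of $M$ points into $M$ and all the resulting cycles show heads. The factor for $D\setminus M$ has the same meaning with tails. The four arrow events concern disjoint sets of vertices, so the right side equals $\mathbb P(X=S,\ H=M,\ Y=D)$. ∎

### Proof of Proposition 3

Let $C_A$ count the cycles contained in $A$, and put $Z_A(t)=\mathbb E(1-t)^{C_A}$. This is positive for $0\le t<1$. For a directed cycle $c$, let $B_c$ be the product of the entries of $B$ along it. Expanding $(1-t)^{C_A}$ shows that $Z_A(t)$ is the sum of $\prod_c(-tB_c)$ over all families of disjoint cycles in $A$. In particular, $Z\equiv Z_{[K]}$ satisfies $\mathbb P(C=0)=Z(1)=\det(I-B)$. Also, for $k\in A$,

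$$Z_A=Z_{A\setminus k}-t\sum_{c:\ k\in c\subseteq A}B_c\,Z_{A\setminus c}.\tag{9}$$

Write $R_{A,k}=Z_A/Z_{A\setminus k}=1-t\,y(t)$, where $y=\sum_cB_cZ_{A\setminus c}/Z_{A\setminus k}$. Each ratio in $y$ is a product of reciprocals of functions $R_{A',k'}$ with $|A'|<|A|$. By induction, $y$ is nonnegative and nondecreasing on $[0,1)$, and $R_{A,k}$ is nonincreasing. Hence,

$$R_{A,k}(t/2)\ge1-\tfrac t2\,y(t)=\frac{1+R_{A,k}(t)}2\ge\sqrt{R_{A,k}(t)} .$$

Multiplying along a chain of sets and letting $t\uparrow1$ gives $Z(1/2)\ge\sqrt{Z(1)}$.

For the last claim, apply the exponential formula to $\exp(-\frac12\sum_m\operatorname{tr}(B^m)/m)$. This gives the absolutely convergent series

$$\sqrt{\det(I-B)}=\sum_{n\ge0}\frac1{n!}\sum_{\sigma\in\mathfrak S_n}\Big(-\frac12\Big)^{\mathrm{cyc}(\sigma)}\sum_{k_1,\dots,k_n}\prod_{i=1}^nB_{k_ik_{\sigma(i)}} .$$

Restricting to distinct $k_1,\dots,k_n$ gives $Z(1/2)$. The other terms have total absolute value at most $\sum_n\binom n2K^{n-1}(\beta/K)^n=\beta^2/(K(1-\beta)^3)$. ∎

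### Proof of Theorem 2

Let $G_k$ be the distribution function of $\theta_k$. The variables $U_k=G_k(\theta_k)$ are independent and uniform on $[0,1]$. Put $q_k(S)=G_k(\phi_k(S))$, and define

$$V_k=\begin{cases}1-U_k,&k\in S_-,\\ U_k-q_k(S_-),&k\notin S_-.\end{cases}$$

Condition on $S_-=S$. By Lemma 1, the $U_k$ with $k\notin S$ are uniform on $[q_k(S),1]$, and are independent of each other and of the remaining variables. Replacing $U_k-q_k(S)$ by $1-U_k$ therefore leaves the conditional law of $V$ unchanged. So $V$ has the law of $(1-U_k)_k$, which is uniform on $[0,1]^K$.

Put $\zeta_k=V_k/\rho_k$. As $G_k$ is $\rho_k$-Lipschitz,

$$\zeta_k\le\theta_k-\phi_k(S_-)\qquad\text{for }k\notin S_-.\tag{10}$$

Consider the threshold system with caps $\zeta_k$, functions $\bar\phi_k(s)=\sum_j\Gamma_{kj}w_js_j$ and energy $\bar{\mathcal E}(s)=\sum_kw_ks_k(\zeta_k-\frac12\bar\phi_k(s))$. By the row-sum condition it is linear, and it has no marked roots. By Theorem 1, its optimal pattern has the law of $H$, and we denote it by $H$.

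Let $D=S_*\setminus S_-$. By (5) and (10), we have $\theta_k-\phi_k(1_{S_-}+s)\ge\zeta_k-\bar\phi_k(s)$ for all $k\in D$ and all $s\in[0,1]^K$ supported on $D$. Integrate (4) along the segment from $D\cap H$ to $D$, and then use the submodularity of $\bar{\mathcal E}$:

$$\mathcal E(S_*)-\mathcal E\big(S_-\cup(D\cap H)\big)\ \ge\ \bar{\mathcal E}(D)-\bar{\mathcal E}(D\cap H)\ \ge\ \bar{\mathcal E}(D\cup H)-\bar{\mathcal E}(H)\ \ge\ 0 .$$

Since $S_*$ is the unique minimizer, $D\subseteq H$. Finally, $\mathbb P(H=\emptyset)=\mathbb E\,2^{-C}$, and Proposition 3 applies. ∎

### Proof of Theorem 3

*Part 1.* With $\Gamma_{kj}=\gamma$, we have $B_{kj}=\beta w_j$. This matrix has rank one and row sums $\beta$, so $\det(I-B)=1-\beta$. The first claim follows from Theorem 2.

For equal weights, the path of arrows from $k$ first revisits a vertex at step $n$ with probability at most $n\beta^n/K$. Thus, $\mathbb E|H|=\frac12\mathbb E|Y|\le\frac12\sum_nn\beta^n$, which is the second claim.

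*Part 2.* Use the groups with a common feature. For $\beta<1$, Theorem 1 and Proposition 3 show that the success probability tends to $\sqrt{1-\beta}$ as $K\to\infty$.

In this family, $S_-=\emptyset$ for every $\rho$. Scaling up the variables $\theta_k-\phi_k(\emptyset)$ preserves the optimality of $\emptyset$, so the success probability is nonincreasing in $\rho$. For $\beta\ge1$, its limit superior is thus at most $\sqrt{1-\beta'}$ for every $\beta'<1$, and so is zero.

*Part 3.* Set $\psi=\ell$, $m_k=\omega_k$ and $u(x)=x$. The proofs of (4), (5) and (7) are unchanged.

For monotonicity, let $\eta\downarrow0$. For $\eta>0$, we have

$$\nabla\ell(x^s)+\sum_kw_k(1-s_k)\nabla m_k(u^s)=0,\qquad\nabla m_k(u^s)\in\partial\omega_k(p_k(u^s)).$$

Hence, $\|\nabla \ell(x^s)\|\le L$, the points $x^s$ are bounded, and both $u^s$ and $p_k(u^s)$ lie within $2\eta L$ of $x^s$. Subdifferentials have closed graphs, so $x^s$ converges to the minimizer for $\eta=0$. Since $|m_k-\omega_k|\le\eta L^2/2$, the $\phi_k$ converge too, and their limits are nondecreasing.

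We thus have a threshold system with $f=\min_SF_S$, whose global minimizer is $x^{S_*}$. Multi-stage convex relaxation from zero iterates $\Phi$ from $\emptyset$, and so ends at $x^{S_-}$. The proofs of Theorems 1 and 2 and of Parts 1 and 2 now apply. ∎

### Proof of Theorem 4

We may assume that $K$ is large. Condition on $S_-=S$. By Lemma 1, the gaps $\xi_k=\theta_k-\phi_k(S)$, $k\notin S$, are independent. Put $\nu_k=h_k(\phi_k(S))$. The density of $\xi_k$ at $t\ge0$ is at most $h$ and equals $\nu_k+O(t)$.

Put $\Gamma^S_{kj}=a_k^TJ^{-1}a_j$. Since $\|J^{-1}\|\le 1/\mu-\eta$, we have $\Gamma^S_{kj}\le\gamma$. The $m_k$ are smooth near $u^S$. By the implicit function theorem, $\Gamma^S_{kj}/K=\partial\phi_k/\partial s_j$ at $S$, which is nonnegative.

We compare with the linear system on $[K]\setminus S$ that has functions $\frac1K\sum_j\Gamma^S_{kj}s_j$ and independent caps $\zeta_k$ uniform on $[0,1/\nu_k]$. By Theorem 1 and Proposition 3, its optimal pattern is empty with probability $\sqrt{\det(I-B^S)}+O(1/K)$.

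*Large changes.* Let $\beta=h\gamma$. If $|S_*\setminus S|=m$, stability and (5) show that at least $m$ gaps are below $\gamma m/K$. The expected number of such gaps is at most $\beta m$. By Chernoff's bound, this event has probability at most $(\beta e^{1-\beta})^m$. The same holds in the comparison system. As $\beta e^{1-\beta}<1$, there is $n=O(\log K)$ such that testing only sets of size at most $n$ changes either success probability by $O(1/K)$.

*Small changes.* Let $s=1_S+t1_D$, where $D\cap S=\emptyset$, $|D|\le n$ and $0\le t\le1$. By (7), $\Delta\equiv u^s-u^S$ has norm $O(n/K)$. Optimality of $u^s$ gives

$$\nabla F_S(u^S+\Delta)=\frac tK\sum_{j\in D}\nabla m_j(u^S+\Delta)=\frac tK\sum_{j\in D}a_j+O(n^2/K^2).$$

Each $\nabla m_k$ is $(1/\eta)$-Lipschitz. It has uniformly bounded second derivatives on either side of the surface $\|u_{g_k}\|=\eta L$. By hypothesis, the segment from $u^S$ to $u^s$ meets $O(n)$ of these surfaces. Linearizing $\nabla m_k$ costs $O(n/K)$ for these groups and $O(n^2/K^2)$ for the others. As each group has weight $1/K$, the left side equals $J\Delta+O(n^2/K^2)$. Therefore,

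$$\Big|\phi_k(s)-\phi_k(S)-\frac tK\sum_{j\in D}\Gamma^S_{kj}\Big|\le\varepsilon,\qquad\varepsilon=O(n^2/K^2).\tag{11}$$

*Comparison.* Let $\mathcal G(\xi)$ be the event that

$$\sum_{k\in D}\xi_k\ge\frac1{2K}\sum_{j,k\in D}\Gamma^S_{kj}\qquad\text{for all }D\subseteq[K]\setminus S\text{ with }|D|\le n.$$

By (4) and (11), the event that no such $D$ improves on $S$ lies between $\mathcal G(\xi-\varepsilon)$ and $\mathcal G(\xi+\varepsilon)$.

Put $\tau=\gamma n/K$. Removing an index with $\xi_k\ge\tau$ from a violating set leaves a violating set. So $\mathcal G(\xi)$ depends only on the variables $\min\{\xi_k,\tau\}$. The laws of $\min\{\xi_k\pm\varepsilon,\tau\}$ and $\min\{\zeta_k,\tau\}$ differ by $O(\tau^2+\varepsilon)$ in total variation. Summing over $k$ gives

$$\mathbb P\big(\mathcal G(\xi\pm\varepsilon)\big)=\mathbb P\big(\mathcal G(\zeta)\big)+O(n^2/K).$$

Together with the bound on large changes, this proves the theorem. ∎
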